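# The Exact Role of Convexity in Lagrange and Fenchel–Lagrange Duality for Vector Optimization Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper deals with the vector problem
$$
({\rm VP})\qquad \operatorname{WInf}\{F(x): x\in C,\ G(x)\in -S\},
$$
whose objective takes values in a Banach space $Y$ ordered by a cone $K$ with nonempty interior. For convex data, Dinh and Long proved stable strong duality between (VP) and three dual problems whose variables are linear operators. We determine what convexity contributes to this result.

If $Y$ is separable or Asplund, a Lipschitz objective has stable strong duality under all bounded convex Slater constraints if and only if it is $K$-convex. In contrast, there are cones for which all three dualities are stable and strong with no convexity of $F$, $G$ or $C$, provided that the data are Lipschitz and satisfy an error bound. We characterize these cones by a property of the faces of the dual cone. The positive cone of $L^\infty(\mu)$ has this property exactly when $\mu$ is nonatomic. For a general $\sigma$-finite measure, and also for von Neumann algebras, convexity of the atomic part of the objective is necessary and sufficient. The corresponding representations of epigraphs of conjugate mappings and stable vector Farkas lemmas are obtained as well.

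**AMS classification:** 49N15; 90C26; 90C29; 90C46; 90C48.

**Keywords:** Nonconvex vector optimization; epigraphs of conjugate mappings; stable vector Farkas lemmas; splitting cones; Lagrange and Fenchel–Lagrange duality.

## 1. Introduction

Let $X,Y,Z$ be real Banach spaces. Let $K\subsetneq Y$ and $S\subset Z$ be closed convex cones with $\operatorname{int}K\ne\emptyset$. Given $F:X\to Y$, $G:X\to Z$ and $C\subset X$, we study
$$
({\rm VP})\qquad \operatorname{WInf}\{F(x): x\in C,\ G(x)\in -S\}.
$$
The feasible set $A:=C\cap G^{-1}(-S)$ is always assumed nonempty. Nothing is assumed convex unless this is stated.

Within the conjugate duality theory of Tanino [20] (see also [2, Chapter 7]), Dinh and Long [6] associate with (VP) one Lagrange and two Fenchel–Lagrange dual problems:
$$
\begin{aligned}
({\rm VD}_1)\quad&\operatorname*{WSup}_{T}\ -(F+I_C+T\circ G)^*(0),\\
({\rm VD}_2)\quad&\operatorname*{WSup}_{L',T}\ -\big[F^*(L')\uplus (I_C+T\circ G)^*(-L')\big],\\
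({\rm VD}_3)\quad&\operatorname*{WSup}_{L',L'',T}\ -\big[F^*(L')\uplus I_C^*(L'')\uplus (T\circ G)^*(-L'-L'')\big].
\end{aligned}
$$
Here $L',L'':X\to Y$ and $T:Z\to Y$ are continuous linear operators with $T(S)\subset K$. They show that stable strong duality for $({\rm VD}_i)$ is equivalent to a representation $\operatorname{epi}(F+I_A)^*=\mathcal A_i$, and to a stable vector Farkas lemma.

These equivalences need no convexity. The sufficient conditions in [6], like those in [4, 5, 7, 12], do need it, because they rest on convex separation. The multipliers that separation produces have the form $\lambda(\cdot)e$ with $e\in\operatorname{int}K$, so they are scalar multipliers. The dual problems, however, allow all positive operators. This raises the question whether convexity is required by the duality or only by its proofs.

We show that the answer depends on the ordering cone. Our main results are the following.

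1. **Convexity is necessary in separable and Asplund spaces** (Theorem 6.2(a)). If stable strong Lagrange duality holds for a Lipschitz $F$ whenever the constraints consist of a segment and one strictly feasible affine inequality, then $F$ is $K$-convex.

2. **Convexity is superfluous exactly for splitting cones** (Definition 3.1 and Theorem 6.1). For these cones, and for no others, all three dualities are stable and strong for every Lipschitz program with finitely many variables and constraints that satisfies an error bound. For $Y=L^\infty[0,1]$ this holds for all separable $X,Z$ and all cones $S$.

3. **In $L^\infty(\mu)$, convexity is needed on the atoms and nowhere else** (Theorem 6.2(b)). The same holds in every von Neumann algebra.

The usual way to obtain duality for nonconvex problems is to change the dual variables. Examples are sharp augmented Lagrangians [18, Chapter 11], weak conjugates [1], nonlinear Lagrangians and exact penalties for vector problems [14, 15, 21], and convex processes used as multipliers [9]. Here the dual problems are unchanged and the multipliers remain linear. We do use the exact penalty principle of Clarke [3, Proposition 2.4.3]. The new step is that, for suitable cones, a linear positive operator acts on the weak order as a distance penalty.

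That matrix multipliers can give better bounds than weighted sums has been observed for multiobjective integer programs [8]. Nonatomicity is also a familiar source of duality through Lyapunov's theorem, which makes certain image sets convex. That mechanism is not the one at work here, since every linear scalarization may keep a duality gap (Example 6.1). To our knowledge, results 1–3 are new in the vector setting.

Section 2 fixes notation and puts the three dual problems in a common form. Section 3 introduces splitting cones and states two basic lemmas. Section 4 gives the representations of $\operatorname{epi}(F+I_A)^*$, Section 5 treats vector Farkas lemmas, and Section 6 contains the duality theorems. The basic lemmas are proved in the appendices.

## 2. Preliminaries and First Results

*The order and its states.* Fix $e\in\operatorname{int}K$, and let $K^+$ and $S^+$ be the positive dual cones. The elements of
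$$
B:=\{w\in K^+: w(e)=1\}
$$
are called *states*. The set $B$ is bounded and weak\*-compact. We use the scalarizing function of [10],
$$
p(y):=\inf\{t\in\mathbb R: te-y\in K\}=\max_{w\in B}w(y).
$$
It is sublinear, Lipschitz and $K$-monotone, and
$$
p(y+te)=p(y)+t,\qquad -K=\{p\le0\},\qquad -\operatorname{int}K=\{p<0\}.
$$
Its subdifferential at $y$ is $B(y):=\{w\in B:w(y)=p(y)\}$. Its directional derivative is
$$
p'(y;v)=\max_{w\in B(y)}w(v). \tag{2.1}
$$
For $k\in\operatorname{bd}K$ we have $p(-k)=0$ and $B(-k)=\{w\in B:w(k)=0\}$. Every $B(y)$ is of this form, with $k=p(y)e-y$. By compactness and boundedness of $B$,
$$
y_n\to y,\quad w_n\in B(y_n),\quad B(y)=\{w\}\quad\Longrightarrow\quad w_n\to w\ \text{ weak}^*. \tag{2.2}
$$

A state $w$ is *exposed* if $B(-k)=\{w\}$ for some $k\in\operatorname{bd}K$. It is *strongly exposed* if $k$ can be chosen so that, in addition, $p$ is Fréchet differentiable at $-k$. Recall that a continuous convex function on $Y$ is Gâteaux differentiable on a dense set if $Y$ is separable. It is Fréchet differentiable on a dense set if $Y$ is Asplund, in particular if $Y$ is reflexive [16].

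*Weak infima and conjugate mappings.* For nonempty $M\subset Y$, the function $y\mapsto\inf_{u\in M}p(u-y)$ is either finite everywhere or identically $-\infty$. The weak infimum $\operatorname{WInf}M$ of [20] is its zero set in the first case, and $\{-\infty_Y\}$ in the second. One puts $\operatorname{WSup}M=-\operatorname{WInf}(-M)$. The set $\operatorname{WMax}M$ consists of the $y\in M$ for which no $u\in M$ satisfies $u-y\in\operatorname{int}K$. The elements $\pm\infty_Y$ are treated as greatest and smallest elements, as in [6].

For $L\in\mathcal L(X,Y)$, the conjugate is $F^*(L):=\operatorname{WSup}\{Lx-F(x):x\in X\}$, and $U\uplus V:=\operatorname{WSup}(U+V)$. The indicator $I_C$ equals $0$ on $C$ and $+\infty_Y$ elsewhere. We write $\mathcal L_+(S,K)$ for the set of $T\in\mathcal L(Z,Y)$ with $T(S)\subset K$. As in [5, 6],
$$
(L,y)\in\operatorname{epi}(F+I_A)^*\iff p(F(x)-Lx+y)\ge0\quad\forall x\in A. \tag{2.3}
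$$

*Strong duality* for $({\rm VP})$–$({\rm VD}_i)$ means $\operatorname{WInf}({\rm VP})=\operatorname{WMax}({\rm VD}_i)$. It is *stable* if it holds with $F-L$ in place of $F$ for every $L\in\mathcal L(X,Y)$.

*A common form of the dual problems.* We use the following notation, in which products carry the sum norm.

| $i$ | $\xi\in D_i$ | $R_i(\xi)$ | $Z_i$ | $S_i$ |
|---|---|---|---|---|
| 1 | $x\in C$ | $G(x)$ | $Z$ | $S$ |
| 2 | $(x,x')\in X\times C$ | $(x-x',G(x'))$ | $X\times Z$ | $\{0\}\times S$ |
| 3 | $(x,x',x'')\in X\times C\times X$ | $(x-x',x-x'',G(x''))$ | $X\times X\times Z$ | $\{0\}\times\{0\}\times S$ |

The variables of $({\rm VD}_1)$, $({\rm VD}_2)$, $({\rm VD}_3)$ correspond bijectively to the operators $\Lambda\in\mathcal L_+(S_i,K)$ through, respectively,
$$
\Lambda=T,\qquad \Lambda(u,z)=-L'u+Tz,\qquad \Lambda(u,u',z)=L''u-(L'+L'')u'+Tz .
$$
By [6, Proposition 2.1(vi)], $\operatorname{WSup}(\operatorname{WSup}M+\operatorname{WSup}N)=\operatorname{WSup}(M+N)$. Hence the objective of $({\rm VD}_i)$ at $\Lambda$ is
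$$
\operatorname{WInf}\{F(x)+\Lambda R_i(\xi):\xi\in D_i\}.
$$

Let $\mathcal A_i$ be the set of $(L,y)\in\mathcal L(X,Y)\times Y$ for which some $\Lambda\in\mathcal L_+(S_i,K)$ satisfies
$$
p\big(F(x)-Lx+y+\Lambda R_i(\xi)\big)\ge0\qquad\forall\xi\in D_i. \tag{2.4}
$$
These are the sets built in [6] from $\boxplus$-sums of extended epigraphs (see the proof of Theorem 5.1 there). Only the description (2.4) will be used. Taking successively $x''=x'$, $x=x'$ and $x\in A$ gives
$$
\mathcal A_3\subset\mathcal A_2\subset\mathcal A_1\subset\operatorname{epi}(F+I_A)^*. \tag{2.5}
$$

**Proposition 2.1** ([6, Theorem 6.1]). *Strong duality holds between the problem with objective $F-L$ and its $i$-th dual if and only if every $y$ with $(L,y)\in\operatorname{epi}(F+I_A)^*$ satisfies $(L,y)\in\mathcal A_i$. Thus stable strong duality for $({\rm VP})$–$({\rm VD}_i)$ is equivalent to $\operatorname{epi}(F+I_A)^*=\mathcal A_i$.*

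*Proof.* We include the argument because the statement for a single $L$ is needed later. Put
$$
m(y):=\inf_{x\in A}p(F(x)-Lx-y),\qquad m_\Lambda(y):=\inf_{\xi\in D_i}p(F(x)-Lx+\Lambda R_i(\xi)-y).
$$
Then $m_\Lambda\le m$. If $m\equiv-\infty$, both statements hold trivially.

Otherwise, let $N$ be the union of the values of the dual objective, so that $N\cap Y=\bigcup_\Lambda\{m_\Lambda=0\}\subset\{m\ge0\}$. The condition on $\mathcal A_i$ says that $m(y)\ge0$ implies $m_\Lambda(y)\ge0$ for some $\Lambda$. By translation along $e$, it is equivalent to $\{m=0\}\subset N$.

Strong duality implies this inclusion. Conversely, assume the inclusion. A point $y\in N$ with $m(y)>0$ lies strictly below $y+m(y)e\in N$. A point with $m(y)=0$ lies strictly below no point of $N$, because $m<0$ on $y+\operatorname{int}K$. So $\operatorname{WMax}N=\{m=0\}$. ∎

*Regularity conditions.* We consider two conditions on the constraints.

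**(E)** $G$ is Lipschitz, and there is $\kappa>0$ with $\operatorname{dist}(x,A)\le\kappa\operatorname{dist}(G(x),-S)$ for all $x\in C$.

**(Sl)** $C$ is bounded and convex, $G$ is Lipschitz and $S$-convex, and $G(\hat x)\in-\operatorname{int}S$ for some $\hat x\in C$.

The error bound (E) involves no convexity. For instance, it holds for every Lipschitz $G$ when $C$ is finite.

**Lemma 2.1.** *(Sl) implies (E). If (E) holds, there is $\kappa'>0$ such that*
$$
\operatorname{dist}(x,A)\le\kappa'\operatorname{dist}(R_3(\xi),-S_3)\qquad\forall\xi=(x,x',x'')\in D_3. \tag{2.6}
$$

*Proof.* The first assertion is Robinson's estimate [17]. Let the closed ball of radius $\eta>0$ about $G(\hat x)$ lie in $-S$. Take $x\in C$ and $d>\operatorname{dist}(G(x),-S)$, so that $G(x)\in z-S$ for some $z$ with $\|z\|<d$. For $\theta=d/(d+\eta)$,
$$
G((1-\theta)x+\theta\hat x)\in\theta\big(G(\hat x)+\tfrac\eta d z\big)-S\subset-S.
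$$
Hence $\operatorname{dist}(x,A)\le(d/\eta)\operatorname{diam}C$, which gives (E).

For the second assertion, let $\ell$ be a Lipschitz constant of $G$. Then
$$
\operatorname{dist}(x,A)\le\|x-x'\|+\kappa\big[\operatorname{dist}(G(x''),-S)+\ell\|x-x'\|+\ell\|x-x''\|\big],
$$
while $\operatorname{dist}(R_3(\xi),-S_3)=\|x-x'\|+\|x-x''\|+\operatorname{dist}(G(x''),-S)$. ∎

We shall use the following case of the convex theory.

**Proposition 2.2** ([6, Theorem 4.1(c)]). *If $F$ is continuous and $K$-convex and (Sl) holds, then $\operatorname{epi}(F+I_A)^*=\mathcal A_3$.*

## 3. Splitting Cones and Basic Lemmas

### 3.1. Splitting cones

**Definition 3.1.** The cone $K$ is *splitting* if, for every sequence $(k_n)$ in $\operatorname{bd}K$, there is $v\in K$ such that
$$
\min_{w\in B(-k_n)}w(v)=0\quad\text{and}\quad\max_{w\in B(-k_n)}w(v)\ge1\qquad\text{for all }n.
$$

So a single positive vector must take both the value $0$ and a value at least $1$ on each of countably many prescribed exposed faces of $B$. The property does not depend on $e$, since two interior points of $K$ dominate positive multiples of each other. A splitting cone has no exposed state. In particular, no cone in a separable or Asplund space is splitting.

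**Example 3.1.** Order $\ell^\infty$ by $K=\{y:\liminf_j y_j\ge0\}$, so that $p(y)=\limsup_j y_j$ for $e=(1,1,\dots)$. Given $k_n\in\operatorname{bd}K$, choose pairwise disjoint infinite sets $N_n',N_n''\subset\mathbb N$ along which $k_n$ tends to $0$. Let $v$ be the characteristic function of $\bigcup_nN_n''$. Limits along free ultrafilters on $N_n'$ and $N_n''$ belong to $B(-k_n)$, and take the values $0$ and $1$ at $v$. Thus $K$ is splitting.

**Definition 3.2.** The cone $K$ *absorbs* the pair $(Z,S)$ if, for every separable subspace $E\subset Y$, there is $T\in\mathcal L_+(S,K)$ such that
$$
p(y+Tz)\ge p(y)+\operatorname{dist}(z,-S)\qquad\forall y\in E,\ \forall z\in Z. \tag{3.1}
$$
It is *universally absorbing* if it absorbs every pair $(Z,S)$ with $Z$ separable.

We shall consider the space $C(\Omega)$ of a compact Hausdorff space $\Omega$, and the self-adjoint part $\mathcal M_{sa}$ of a von Neumann algebra $\mathcal M$. Both carry their usual positive cones, with $e=1$. The real space $L^\infty(\mu)$, for $\sigma$-finite $\mu$, is of the second kind. Its minimal projections are the characteristic functions of the atoms of $\mu$.

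### 3.2. Basic lemmas

The first lemma produces multipliers.

**Lemma 3.1 (Basic lemma 1).**

(i) *$K$ is splitting if and only if it absorbs $(\mathbb R,\mathbb R_+)$. In that case it absorbs every pair $(Z,S)$ with $\dim Z<\infty$ and $S$ polyhedral.*

(ii) *If the positive cone of $C(\Omega)$ is splitting, it is universally absorbing.*

(iii) *If $\mathcal M$ has no minimal projection, the positive cone of $\mathcal M_{sa}$ is universally absorbing.*

*Proof.* See Appendix A. ∎

The second lemma shows that nonconvexity at an exposed state rules multipliers out.

**Lemma 3.2 (Basic lemma 2).** *Let $w_0$ be a state. Assume that $w_0$ is strongly exposed, or that $w_0$ is exposed and $Y$ is separable. Let $\gamma:[0,1]\to Y$ be Lipschitz, with*
$$
w_0(\gamma(c))>(1-c)\,w_0(\gamma(0))+c\,w_0(\gamma(1))\quad\text{for some }c\in(0,1).
$$
*Then there are $0<a<b\le1$ and $u,y\in Y$ such that $H(t):=\gamma(t)-tu+y$ has the following properties:*

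(i) *$p(H(t))\ge0$ for all $t\in[a,b]$;*

(ii) *no $v\in K$ satisfies $p(H(t)+(a-t)v)\ge0$ for all $t\in[0,b]$.*

*Proof.* See Appendix B. ∎

## 4. Representations of Epigraphs of Conjugate Mappings without Convexity

We first identify the sets $\mathcal A_i$ with no regularity condition on the constraints.

**Theorem 4.1 (Description of $\mathcal A_i$).** *Let $X$ be separable, let $F$ be continuous, and let $K$ absorb $(Z_i,S_i)$. Then $(L,y)\in\mathcal A_i$ if and only if there is $c\ge0$ such that*
$$
p(F(x)-Lx+y)+c\operatorname{dist}(R_i(\xi),-S_i)\ge0\qquad\forall\xi\in D_i. \tag{4.1}
$$

*Proof.* Let $\Lambda$ satisfy (2.4), and let $c$ be a Lipschitz constant of $p\circ\Lambda$. For $\zeta\in Z_i$ and $s\in S_i$, positivity gives
$$
p(\Lambda\zeta)\le p(\Lambda(\zeta+s))\le c\|\zeta+s\|.
$$
Hence $p(\Lambda\zeta)\le c\operatorname{dist}(\zeta,-S_i)$, and (4.1) follows from the subadditivity of $p$.

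Conversely, assume (4.1). The span $E$ of $\{F(x)-Lx+y:x\in X\}$ is separable. Let $T$ satisfy (3.1) for $E$ and $(Z_i,S_i)$. Applying (3.1) with $z=cR_i(\xi)$ shows that $\Lambda=cT$ satisfies (2.4). ∎

**Theorem 4.2 (Representation for nonconvex data).** *Let $F$ be Lipschitz and let (E) hold. Assume one of the following:*

(a) *$K$ is splitting, $X$ and $Z$ are finite-dimensional, and $S$ is polyhedral;*

(b) *$K$ is universally absorbing, and $X$ and $Z$ are separable.*

*Then $\operatorname{epi}(F+I_A)^*=\mathcal A_1=\mathcal A_2=\mathcal A_3$.*

*Proof.* In both cases $K$ absorbs $(Z_3,S_3)$. In case (a) this follows from Lemma 3.1(i).

Let $(L,y)\in\operatorname{epi}(F+I_A)^*$. The function $\varphi(x):=p(F(x)-Lx+y)$ has some Lipschitz constant $\ell$, and is nonnegative on $A$ by (2.3). Therefore $\varphi+\ell\operatorname{dist}(\cdot,A)\ge0$ on $X$. By (2.6), inequality (4.1) holds with $i=3$ and $c=\ell\kappa'$. So $(L,y)\in\mathcal A_3$, and (2.5) completes the proof. ∎

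The next theorem combines a convex component with an arbitrary one. It does not follow by treating the components separately, because the component responsible for (2.3) may change with $x$.

**Theorem 4.3 (Representation for partly convex data).** *Let $Y=Y_1\times Y_2$ and $K=K_1\times K_2$, where each $K_j\subsetneq Y_j$ is a closed convex cone with nonempty interior and $K_2$ is universally absorbing. Let $X,Z$ be separable and let (Sl) hold. If $F=(F_1,F_2)$ is Lipschitz and $F_1$ is $K_1$-convex, then $\operatorname{epi}(F+I_A)^*=\mathcal A_1=\mathcal A_2=\mathcal A_3$.*

*Proof.* With $e=(e_1,e_2)$ we have $p(y_1,y_2)=\max\{p_1(y_1),p_2(y_2)\}$. Take $(L,y)\in\operatorname{epi}(F+I_A)^*$ and put
$$
\varphi_j(x):=p_j(F_j(x)-L_jx+y_j),\qquad j=1,2.
$$
Then $\max\{\varphi_1,\varphi_2\}\ge0$ on $A$, the function $\varphi_1$ is convex, and $\varphi_1,\varphi_2$ have a common Lipschitz constant $\ell>0$. By (2.5), it suffices to show that $(L,y)\in\mathcal A_3$.

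• *Case 1: $\varphi_1\ge0$ on $A$.* Proposition 2.2, applied to $F_1$, gives a multiplier $\Lambda_1\in\mathcal L_+(S_3,K_1)$ for $(L_1,y_1)$. Then $(\Lambda_1,0)$ satisfies (2.4).

• *Case 2: $\varphi_1(\bar x)=-\eta<0$ for some $\bar x\in A$.* Put $c:=\ell(1+\ell\eta^{-1}\operatorname{diam}A)$. We claim that
$$
\max\{\varphi_1(x),\ \varphi_2(x)+c\operatorname{dist}(x,A)\}\ge0\qquad\forall x\in X. \tag{4.2}
$$
Suppose $\varphi_1(x)<0$. Let $a\in A$, $r=\|x-a\|$ and $\theta=\ell r/(\ell r+\eta)$. Since $A$ is convex, $a':=(1-\theta)a+\theta\bar x\in A$. Since $\varphi_1(a)<\ell r$,
$$
\varphi_1(a')<(1-\theta)\ell r-\theta\eta=0.
$$
This forces $\varphi_2(a')\ge0$. Moreover, $\|x-a'\|\le r+\theta\operatorname{diam}A\le cr/\ell$. Hence $\varphi_2(x)\ge-cr$. As $a\in A$ was arbitrary, (4.2) follows.

Let $T\in\mathcal L_+(S_3,K_2)$ satisfy (3.1) on the span of $\{F_2(x)-L_2x+y_2:x\in X\}$. By (2.6) and (4.2), $\Lambda=(0,c\kappa'T)$ satisfies (2.4). ∎

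## 5. Vector Farkas Lemmas and Their Converse

For $(L,y)\in\mathcal L(X,Y)\times Y$, consider the statements

$(\alpha)$ $\quad x\in C,\ G(x)\in-S\ \Longrightarrow\ F(x)-Lx+y\notin-\operatorname{int}K$;

$(\beta_i)$ $\quad\exists\Lambda\in\mathcal L_+(S_i,K):\ F(x)-Lx+y+\Lambda R_i(\xi)\notin-\operatorname{int}K$ for all $\xi\in D_i$.

The *$i$-th stable vector Farkas lemma* asserts that $(\alpha)\Leftrightarrow(\beta_i)$ for every $(L,y)$. By (2.3) and (2.4), it holds exactly when $\operatorname{epi}(F+I_A)^*=\mathcal A_i$.

### 5.1. Nonconvex vector inequalities

The representations of Section 4 give the following at once.

**Corollary 5.1 (Nonconvex vector Farkas lemmas).** *Under the hypotheses of Theorem 4.2 or of Theorem 4.3, all three stable vector Farkas lemmas hold.*

**Remark 5.1.** In the proof of Theorem 4.2, the constant $c$ does not depend on $y$. For fixed $L$, one multiplier therefore serves all $y$ that satisfy $(\alpha)$ and lie in a given separable set. Take $L=0$ and the set $-F(A)$. We obtain a single $T\in\mathcal L_+(S,K)$ such that $F(\bar x)\in\operatorname{WInf}(F+T\circ G)(C)$ for every weakly efficient solution $\bar x$ of (VP).

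### 5.2. Convexity as a consequence of the Farkas lemma

Call a constraint system *elementary* if $C$ is a compact segment, $(Z,S)=(\mathbb R,\mathbb R_+)$, and $G$ is a continuous affine function that is negative somewhere on $C$. Elementary systems satisfy (Sl).

**Theorem 5.1 (Converse of the convex vector Farkas lemma).** *Let $F$ be locally Lipschitz. Assume that the first stable vector Farkas lemma holds for $F$ and every elementary system. Then:*

(i) *$w\circ F$ is convex for every strongly exposed state $w$, and for every exposed state $w$ if $Y$ is separable;*

(ii) *if $Y$ is separable or Asplund, $F$ is $K$-convex.*

*Proof.* (i) Suppose that $w_0\circ F$ is not convex for such a state $w_0$. Then there are $x_0\ne x_1$ such that, with $x_t:=x_0+t(x_1-x_0)$, the curve $\gamma(t):=F(x_t)$ satisfies the hypotheses of Lemma 3.2. Let $a,b,u,y,H$ be given by that lemma. Choose $x^*\in X^*$ with $x^*(x_1-x_0)=1$, and put
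$$
C:=\{x_t:0\le t\le b\},\quad G(x):=a-x^*(x-x_0),\quad L:=x^*(\cdot)u,\quad \tilde y:=y+x^*(x_0)u .
$$
This system is elementary. We have $A=\{x_t:a\le t\le b\}$ and $F(x_t)-Lx_t+\tilde y=H(t)$.

By Lemma 3.2(i), $(\alpha)$ holds for $(L,\tilde y)$. The elements of $\mathcal L_+(\mathbb R_+,K)$ are the maps $z\mapsto zv$ with $v\in K$. So $(\beta_1)$ fails by Lemma 3.2(ii), a contradiction.

(ii) Let $\mathcal E$ be the set of exposed states if $Y$ is separable, and the set of strongly exposed states otherwise. The Lipschitz functions $p$ and $\sup_{w\in\mathcal E}w$ agree at every point of Gâteaux, respectively Fréchet, differentiability of $p$. These points are dense, so the two functions coincide. By (i),
$$
p\big(F((1-t)x_0+tx_1)-(1-t)F(x_0)-tF(x_1)\big)\le0
$$
for all $x_0,x_1\in X$ and $t\in[0,1]$. This is $K$-convexity. ∎

**Remark 5.2.** Theorem 5.1 cannot be read off from the scalar case, because the state that witnesses $(\beta_1)$ may depend on $x$. For example, let $K=\mathbb R^2_+$ and $F(x)=-|x|(1,1)$ on $\mathbb R$. Then
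$$
F(x)-F(\bar x)-(x-\bar x)(1,-1)\notin-\operatorname{int}K\qquad\forall x,\bar x\in\mathbb R.
$$
So $F$ has a weak subgradient at every point, although $w\circ F$ has no subgradient at any point, for any state $w$.

## 6. Lagrange and Fenchel–Lagrange Duality: Necessary and Sufficient Conditions

We first characterize the cones for which no convexity is needed.

**Theorem 6.1 (Stable strong duality without convexity).** *The following statements are equivalent.*

(i) *$K$ is splitting.*

(ii) *Stable strong duality holds for the three pairs $({\rm VP})$–$({\rm VD}_i)$ whenever $X,Z$ are finite-dimensional, $S$ is polyhedral, $F$ is Lipschitz and (E) holds.*

(iii) *Strong duality holds for $({\rm VP})$–$({\rm VD}_1)$ whenever $F:\mathbb R^2\to Y$ is Lipschitz and of class $C^\infty$, and*
$$
C=[0,3]\times[-1,1],\qquad G(s,t)=t,\qquad S=\mathbb R_+ .
$$

*If $Y=C(\Omega)$ or $Y=\mathcal M_{sa}$, they are also equivalent to:*

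(iv) *Stable strong duality holds for the three pairs whenever $X,Z$ are separable, $S$ is any closed convex cone, $F$ is Lipschitz and (E) holds.*

*For $Y=\mathcal M_{sa}$, these statements hold if and only if $\mathcal M$ has no minimal projection. In particular, for $Y=L^\infty(\mu)$ they hold if and only if $\mu$ is nonatomic.*

*Proof.* (i)⇒(ii) follows from Theorem 4.2(a) and Proposition 2.1. The constraints in (iii) satisfy (Sl), so (ii)⇒(iii).

• *Proof of (iii)⇒(i).* Let $k_n\in\operatorname{bd}K$ for $n\ge1$. Choose $C^\infty$ functions $\phi_n:\mathbb R\to[0,1]$ supported in $(2^{-n},2^{1-n})$, and points $s_n$ with $\phi_n(s_n)=1$. Choose $\varepsilon_n>0$ with
$$
\varepsilon_n\|k_n\|\max_{0\le j\le n}\|\phi_n^{(j)}\|_\infty\le2^{-n}.
$$
Then $\gamma:=-\sum_n\varepsilon_n\phi_nk_n$ is of class $C^\infty$, is supported in $[0,1]$, and satisfies $p\circ\gamma=0$.

Let $\beta:\mathbb R\to[0,1]$ be of class $C^\infty$, equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. The mapping
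$$
F(s,t):=\gamma(s)+\gamma(s-2)-\beta(s)(\sin t)\,e
$$
is smooth and Lipschitz. On $A=[0,3]\times[-1,0]$ we have $p(F(s,t))=-\beta(s)\sin t\ge0$. By (iii) and Proposition 2.1 with $L=0$, there is $v\in K$ such that $p(F(s,t)+tv)\ge0$ on $C$. Taking $s=s_n$ and $s=s_n+2$ gives
$$
p(-\varepsilon_nk_n+tv)\ge\max\{0,\sin t\}\qquad(|t|\le1).
$$
Thus $p'(-\varepsilon_nk_n;v)\ge1$ and $p'(-\varepsilon_nk_n;-v)\ge0$. Since $B(-\varepsilon_nk_n)=B(-k_n)$ and $v\in K$, formula (2.1) shows that $v$ is as required in Definition 3.1.

• *The remaining assertions.* Clearly (iv)⇒(ii). By Theorem 4.2(b) and Proposition 2.1, (iv) holds whenever $K$ is universally absorbing. For $Y=C(\Omega)$, Lemma 3.1(ii) therefore gives (i)⇒(iv).

Let $Y=\mathcal M_{sa}$. If $\mathcal M$ has no minimal projection, (iv) holds by Lemma 3.1(iii). If $\mathcal M$ has a minimal projection $r$, define the state $w_r$ by $ryr=w_r(y)r$, and put $k=1-r\in\operatorname{bd}K$.

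A self-adjoint $z$ with $w_r(z)=0$ satisfies $z=kz+rzk$. By the Cauchy–Schwarz inequality, every state $w$ then satisfies
$$
w(-k+z)\le-w(k)+2\|z\|\,w(k)^{1/2}\le\|z\|^2 .
$$
Applying this to $z-w_r(z)1$ for an arbitrary $z\in Y$, we get
$$
w_r(z)\le p(-k+z)\le w_r(z)+4\|z\|^2. \tag{6.1}
$$
So $w_r$ is strongly exposed, and (i) fails. ∎

We now characterize individual objectives. For a minimal projection $r$, the state $w_r$ is the one defined above. In $L^\infty(\mu)$ it assigns to a function its value on the corresponding atom.

**Theorem 6.2 (The convexity required by stable strong duality).** *Let $F:X\to Y$ be Lipschitz, and consider the statements:*

$({\bf d})$ *Stable strong duality holds for the three pairs $({\rm VP})$–$({\rm VD}_i)$, for every constraint system that satisfies (Sl) and has $Z$ separable.*

$({\bf d}')$ *Stable strong duality holds for $({\rm VP})$–$({\rm VD}_1)$, for every elementary system.*

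*Then the following hold.*

(a) *If $Y$ is separable or Asplund, each of $({\bf d})$ and $({\bf d}')$ is equivalent to the $K$-convexity of $F$.*

(b) *If $Y=\mathcal M_{sa}$ and $X$ is separable, each of $({\bf d})$ and $({\bf d}')$ is equivalent to the convexity of $w_r\circ F$ for every minimal projection $r$.*

*Proof.* Clearly $({\bf d})\Rightarrow({\bf d}')$. By Proposition 2.1, $({\bf d}')$ is the hypothesis of Theorem 5.1.

(a) Theorem 5.1(ii) shows that $({\bf d}')$ implies $K$-convexity. Conversely, $K$-convexity implies $({\bf d})$ by Proposition 2.2, (2.5) and Proposition 2.1.

(b) By (6.1) and Theorem 5.1(i), $({\bf d}')$ implies that every $w_r\circ F$ is convex.

For the converse we use the standard decomposition $\mathcal M=\mathcal M_1\oplus\mathcal M_2$ [19]. Here $\mathcal M_1$ is a direct sum of algebras $\mathcal B(\mathcal H_j)$ of all bounded operators on Hilbert spaces, and $\mathcal M_2$ has no minimal projection. The states $w_r$ are the vector states of the spaces $\mathcal H_j$, and they determine positivity in $\mathcal M_1$. Hence, if all $w_r\circ F$ are convex, the component $F_1$ is convex for the order of $\mathcal M_1$.

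The cone of $\mathcal M_2$ is universally absorbing by Lemma 3.1(iii). So Theorem 4.3 and Proposition 2.1 give $({\bf d})$. If $\mathcal M_1$ or $\mathcal M_2$ is zero, use Theorem 4.2(b) or Proposition 2.2, respectively, in place of Theorem 4.3. ∎

The first example below shows that Theorem 6.1 is not a case of hidden convexity. The other two show that the restrictions on $Y$ in Theorem 6.1(iv) and Theorem 6.2 cannot simply be removed.

**Example 6.1.** Let $Y=L^\infty[0,1]$, $X=Z=\mathbb R$, $S=\mathbb R_+$, $C=[-1,2]$, $G(x)=x$ and $F(x)=-|x|e$. All three dualities are stable and strong by Theorem 6.1. Yet for every state $w$, the scalar problem with objective $w\circ F$ has value $-1$, while its Lagrange dual has value
$$
\max_{\lambda\ge0}\min\{-1-\lambda,\,-2+2\lambda\}=-\tfrac43 .
$$

**Example 6.2 (Polyhedrality is needed for general splitting cones).** Let $\Gamma$ be uncountable, $Y=\ell^1(\Gamma)\times\mathbb R$, $K=\{(a,t):\|a\|_1\le t\}$ and $e=(0,1)$. Then $p(a,t)=\|a\|_1+t$. Countably many vectors have a common zero coordinate $j\in\Gamma$. If $\delta_j$ is the corresponding unit vector, $v=(\delta_j,1)$ satisfies Definition 3.1 for them. So $K$ is splitting.

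Take $X=Z=C=\mathbb R^3$, let $S$ be the Lorentz cone, and put $G(x)=x$ and $F=-\operatorname{dist}(\cdot,-S)\,e$. Condition (E) holds. Strong Lagrange duality would give a positive $T$ with $p\circ T\ge\operatorname{dist}(\cdot,-S)$, and equality would hold on $-S$.

Now $p\circ T=\lambda_0+\sum_{j\ge1}|\lambda_j|$, with at most countably many nonzero linear forms $\lambda_j$ and $\sum\|\lambda_j\|<\infty$. Each $\ker\lambda_j$ contains at most two boundary rays of $-S$. So $p\circ T$ is differentiable at some $z_0\in\operatorname{bd}(-S)$. Then $\operatorname{dist}(\cdot,-S)$ would have only one subgradient at $z_0$, which is false.

**Example 6.3 (Absence of exposed states is not enough).** Let $\Gamma$ be uncountable. Let $\Omega\subset[0,1]\times[0,1]^\Gamma$ be the union of $\{0\}\times\{0,1\}^\Gamma$ and the sets $\Omega_n=\{1/n\}\times\{0,1/n\}^\Gamma$, $n\ge1$. This space is compact and has no $G_\delta$ point, so $C(\Omega)$ has no exposed state.

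The clopen sets $\Omega_n$ converge to a single point. Hence the oscillation of any $v\in C(\Omega)$ on $\Omega_n$ tends to zero, and Definition 3.1 fails for $k_n=1-\mathbf 1_{\Omega_n}$. By Theorem 6.1, some smooth Lipschitz objective violates $({\bf d})$. Thus convexity at all exposed states, which is the exact criterion in the spaces of Theorem 6.2, is not sufficient in every ordered Banach space.

## Appendix A. Proof of Basic Lemma 1 (Lemma 3.1)

Throughout, $E\subset Y$ is a separable subspace and $D$ is a countable dense subset of $E$. By continuity, it is enough to verify (3.1) for $y\in D$.

• *Proof of (i).* Suppose $K$ absorbs $(\mathbb R,\mathbb R_+)$. Apply (3.1) to the span of a sequence $(k_n)\subset\operatorname{bd}K$. We obtain $v\in K$ with $p(-k_n+tv)\ge t_+$ for all $n$ and all $t\in\mathbb R$. By (2.1), $K$ is splitting.

Conversely, let $K$ be splitting. Choose $v$ for the countable family $\{p(y)e-y:y\in D\}$. For each $y\in D$ there are $w',w''\in B(y)$ with $w'(v)=0$ and $w''(v)\ge1$. Using $w'$ for $t\le0$ and $w''$ for $t\ge0$, we get
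$$
p(y+tv)\ge p(y)+t_+\qquad(y\in E,\ t\in\mathbb R).
$$
So $K$ absorbs $(\mathbb R,\mathbb R_+)$.

Apply this repeatedly, choosing $v_j\in K$ for the subspace $E+\operatorname{span}\{v_1,\dots,v_{j-1}\}$. By induction,
$$
p\Big(y+\sum_{j=1}^mt_jv_j\Big)\ge p(y)+\sum_{j=1}^m(t_j)_+\qquad(y\in E,\ t\in\mathbb R^m).
$$
Let $S=\{z:\lambda_j(z)\ge0,\ j=1,\dots,m\}$. Hoffman's error bound [13] gives $c>0$ with $\operatorname{dist}(z,-S)\le c\sum_j\lambda_j(z)_+$ for all $z$. The operator $Tz:=c\sum_j\lambda_j(z)v_j$ is positive and satisfies (3.1).

For (ii) and (iii), let $Z$ be separable and put $Q:=\{\lambda\in S^+:\|\lambda\|\le1\}$. This set is convex, weak\*-compact and weak\*-metrizable, and
$$
\operatorname{dist}(z,-S)=\max_{\lambda\in Q}\lambda(z). \tag{A.1}
$$

• *Proof of (ii).* In $C(\Omega)$ we have $p(y)=\max y$. For $k\in\operatorname{bd}K$, the set $B(-k)$ consists of the Radon probability measures on $\{k=0\}$. Consider countably many nonempty zero sets of continuous functions. Truncating at $1$ the function given by Definition 3.1, we obtain a continuous $v:\Omega\to[0,1]$ that takes both values $0$ and $1$ on each of these sets.

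Using this fact, construct continuous $v_1,v_2,\ldots:\Omega\to[0,1]$ inductively so that all the sets
$$
\Omega_{y,\sigma}:=\{\omega:\ y(\omega)=p(y),\ v_j(\omega)=\sigma_j\text{ for }j\le m\},\qquad y\in D,\ m\ge0,\ \sigma\in\{0,1\}^m,
$$
are nonempty. This is possible because, at each stage, they form a countable family of zero sets.

Put $h:=\sum_{j\ge1}2\cdot3^{-j}v_j:\Omega\to[0,1]$. By compactness, $h(\{y=p(y)\})$ contains the Cantor set $\Delta$ for every $y\in D$.

Being compact and metrizable, $Q$ is the image of $\Delta$ under a weak\*-continuous map. Extend this map affinely over the gaps of $\Delta$ to a weak\*-continuous map $q:[0,1]\to Q$. Define
$$
(Tz)(\omega):=\langle q(h(\omega)),z\rangle .
$$
Then $T\in\mathcal L_+(S,K)$. For $y\in D$ and $\lambda\in Q$, there is $\omega$ with $y(\omega)=p(y)$ and $q(h(\omega))=\lambda$. Hence $p(y+Tz)\ge p(y)+\lambda(z)$, and (A.1) gives (3.1).

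• *Proof of (iii).* Let $\mathcal M$ act unitally on a Hilbert space $\mathcal H$, so that $p(y)=\sup_{\|\psi\|=1}\langle y\psi,\psi\rangle$. Let $Q_0$ be a countable weak\*-dense subset of $Q$. Let $(y_n,\lambda_n)_{n\ge1}$ list every element of $D\times Q_0$ infinitely often. The spectral projection $q_n\in\mathcal M$ of $y_n$ for the interval $[p(y_n)-1/n,\,p(y_n)]$ is nonzero.

We choose inductively nonzero projections $r_n\le q_n$ in $\mathcal M$, and unit vectors $\psi_n\in r_n\mathcal H$, such that
$$
\|r_n\psi_j\|\le2^{-n}\qquad(j<n). \tag{A.2}
$$
Since $\mathcal M$ has no minimal projection, $q_n$ is a sum of $N$ nonzero orthogonal projections for any $N$. One of them, say $r$, satisfies $\sum_{j<n}\|r\psi_j\|^2\le(n-1)/N$. For large $N$ we may take $r_n=r$.

Define $T_m\in\mathcal L(Z,Y)$ by $T_0=0$ and
$$
T_mz:=(1-r_m)(T_{m-1}z)(1-r_m)+\lambda_m(z)\,r_m .
$$
The two terms act on orthogonal subspaces. By induction, $\|T_m\|\le1$ and $T_m(S)\subset K$. Also $\langle(T_nz)\psi_n,\psi_n\rangle=\lambda_n(z)$. For $m>n$, (A.2) gives
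$$
|\langle(T_mz-T_{m-1}z)\psi_n,\psi_n\rangle|\le\big(2\|r_m\psi_n\|+\|r_m\psi_n\|^2\big)\|z\|\le3\cdot2^{-m}\|z\| .
$$

Let $Tz$ be the weak operator limit of $T_mz$ along a fixed free ultrafilter on $\mathbb N$. Then $T\in\mathcal L_+(S,K)$ and $|\langle(Tz)\psi_n,\psi_n\rangle-\lambda_n(z)|\le3\cdot2^{-n}\|z\|$. Testing with $\psi_n$ gives
$$
p(y_n+Tz)\ge p(y_n)+\lambda_n(z)-\tfrac1n-3\cdot2^{-n}\|z\| .
$$
Each pair occurs infinitely often, so $p(y+Tz)\ge p(y)+\lambda(z)$ for all $y\in D$ and $\lambda\in Q_0$. Now (A.1) gives (3.1). ∎

## Appendix B. Proof of Basic Lemma 2 (Lemma 3.2)

Subtracting an affine map from $\gamma$ and multiplying by a positive constant affect neither the hypothesis nor the conclusion. So we assume that $\gamma(0)=\gamma(1)=0$ and that $f:=w_0\circ\gamma$ satisfies $f(c)=8$. Choose $r\in(0,c)$ with $f\ge7$ on $[c-r,c]$. Let $k\in\operatorname{bd}K$ expose, or strongly expose, $w_0$.

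Steps 1–4 treat the case where $Y$ is separable. Step 5 treats the strongly exposed case.

• *Step 1. Localization near $w_0$ and a generic translation.* Put $\varepsilon:=r/2<1/2$ and
$$
W:=\Big\{w\in B:\max_{0\le t\le1}|w(\gamma(t))-f(t)|<\varepsilon\Big\}.
$$
Since $\gamma([0,1])$ is compact and $B$ is bounded, $W$ is a relatively weak\*-open neighbourhood of $w_0$. Hence there is $\delta>0$ with $w(k)\ge\delta$ on the compact set $B\setminus W$. Let $R:=\max_{t,\,w\in B}|w(\gamma(t))|$, and fix $N$ with $N\delta>2R+2\varepsilon$.

For $y_0\in Y$ with $\max_{w\in B}|w(y_0)|\le\varepsilon$, put
$$
\eta(t):=\gamma(t)-Nk+y_0,\qquad g:=p\circ\eta .
$$
If $w\in B\setminus W$, then $w(\eta(t))<-R-\varepsilon\le w_0(\eta(t))$. Therefore
$$
B(\eta(t))\subset W\quad\text{and}\quad f(t)-\varepsilon\le g(t)\le f(t)+2\varepsilon\qquad(0\le t\le1). \tag{B.1}
$$

We claim that $y_0$ can be chosen so that $B(\eta(t))$ is a singleton for almost every $t$. Let $(v_j)$ be a sequence of nonzero vectors dense in the unit ball of $Y$, and put
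$$
\Sigma_j:=\{y:p'(y;v_j)+p'(y;-v_j)>0\}.
$$
This is a Borel set. By convexity of $p$, it meets each line parallel to $v_j$ in an at most countable set.

Give $[0,1]^{\mathbb N}$ the product Lebesgue measure. Put $y_0(\theta):=\varepsilon'\sum_j2^{-j}\theta_jv_j$, where $\varepsilon'>0$ is small enough that every $y_0(\theta)$ satisfies the bound above. Integrating first in $\theta_j$ shows that
$$
\{(t,\theta):\gamma(t)-Nk+y_0(\theta)\in\Sigma_j\}
$$
is a null set for every $j$. By Fubini's theorem, there is $\theta$ such that $\eta(t)\notin\bigcup_j\Sigma_j$ for almost every $t$. For such $t$, (2.1) shows that all elements of $B(\eta(t))$ agree on every $v_j$. This proves the claim.

• *Step 2. Choice of $a$.* The function $g$ is Lipschitz, $g(0)<1$, and $g>6$ on $[c-r,c]$. For $\tau\in[3,4]$, let
$$
a_\tau:=\max\{t\in[0,c]:g(t)=\tau\}.
$$
Then $0<a_\tau<c-r$, and $g>\tau$ on $(a_\tau,c]$.

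A Lipschitz function on an interval maps null sets to null sets. It also maps the set where its derivative vanishes to a null set. So we can choose $\tau$ such that, at $a:=a_\tau$, the derivative $g'(a)$ exists and is nonzero, and $B(\eta(a))$ is a singleton $\{w\}$. We obtain
$$
g(a)\ge3,\qquad g'(a)>0,\qquad g\ge g(a)\ \text{ on }[a,c]. \tag{B.2}
$$

• *Step 3. Choice of $b$ and $u$, and proof of (i).* Let $b$ minimize
$$
s(t):=\frac{w(\gamma(t)-\gamma(a))}{t-a}
$$
over $[c,1]$, and put $u:=(\gamma(b)-\gamma(a))/(b-a)$. Since $w(\gamma(a))=g(a)+Nw(k)-w(y_0)>2$, we have
$$
w(u)=s(b)\le s(1)<-2 .
$$
Also $b-a>r$ and $w\in W$. Hence
$$
w'(u)\le w(u)+4\varepsilon/r<0\qquad\forall w'\in W. \tag{B.3}
$$

Define
$$
H(t):=\eta(t)-(t-a)u-g(a)e .
$$
This mapping has the required form, and
$$
H(a)=H(b),\qquad p(H(a))=0,\qquad B(H(a))=\{w\}. \tag{B.4}
$$
For $t\in[a,c]$, take $w'\in B(\eta(t))$. By (B.1)–(B.3),
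$$
p(H(t))\ge g(t)-g(a)-(t-a)w'(u)\ge0 .
$$
For $t\in[c,b]$, the choice of $b$ gives
$$
p(H(t))\ge w(H(t)-H(a))=(t-a)(s(t)-s(b))\ge0 .
$$
This proves (i).

• *Step 4. Proof of (ii).* Suppose $v\in K$ satisfies $p(H(t)+(a-t)v)\ge0$ on $[0,b]$. At $t=b$, some state $w'$ satisfies
$$
w'(H(b))\ge(b-a)w'(v)\ge0 .
$$
By (B.4), $w'=w$ and $w(v)=0$.

For $0<h\le a$, choose $w_h\in B(H(a-h)+hv)$. By (2.2) and (B.4), $w_h\to w$ weak\* as $h\downarrow0$. Since $w_h(\eta(a-h))\le g(a-h)$,
$$
0\le w_h(H(a-h)+hv)\le g(a-h)-g(a)+h\,w_h(u+v).
$$
Dividing by $h$ and letting $h\downarrow0$ gives $0\le-g'(a)+w(u)<0$, a contradiction.

• *Step 5. The strongly exposed case.* Put $w:=w_0$ and $g:=f$. The argument of Step 2, without the singleton requirement, gives $a\in(0,c-r)$ satisfying (B.2). Define $s$, $b$ and $u$ as in Step 3. Then $w(u)\le s(1)=-f(a)/(1-a)<0$. Put
$$
H(t):=\gamma(t)-\gamma(a)-(t-a)u-k .
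$$
On $[a,c]$ we have $w(H(t))=f(t)-f(a)-(t-a)w(u)\ge0$. On $[c,b]$ we have $w(H(t))=(t-a)(s(t)-s(b))\ge0$. So (i) holds.

Since $H(a)=H(b)=-k$, (B.4) holds as well. As in Step 4, any $v\in K$ contradicting (ii) satisfies $w(v)=0$. Because $\gamma$ is Lipschitz, $\|H(a-h)+hv+k\|=O(h)$. The Fréchet differentiability of $p$ at $-k$ now gives
$$
0\le p(H(a-h)+hv)=f(a-h)-f(a)+h\,w(u)+o(h).
$$
This contradicts $f'(a)>0$ and $w(u)<0$. ∎
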